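# Identifying the Shocks of an Intrinsically Dynamic Factor Model by Distinct Orders of Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Second moments ordinarily determine the shocks of a generalized dynamic factor model only up to a frequency-dependent rotation. We show that long memory can remove this indeterminacy. Suppose that the short-memory filters have geometrically decaying coefficients, and that one series responds to all $q$ shocks with $q$ distinct memory parameters. Then the contribution of every shock to every series is identified. If the filters are also one-sided, and the responses to no shock share a non-invertible root, the shocks and impulse responses are identified up to sign and order. Neither fundamentalness nor non-Gaussianity is needed.

Under uniform versions of these conditions and a bound on the degree of non-invertibility, a minimum distance estimator recovers the impulse responses at rate $n^{-1/2}+T^{-1/2}$, up to logarithms. For two-sided filters with distinct factor-specific memory parameters, the minimax rate for the contribution of a shock is $n^{-1/2}+(T^{-1/2}+n^{-1})^{\gamma}$, up to logarithms. The exponent $\gamma\in(0,1)$ is an explicit ratio of elliptic integrals and depends only on the decay rate of the filters.

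## 1 Introduction

Factor models attribute the comovement of a large panel to a few common shocks. In the generalized dynamic factor model (GDFM) of Forni, Hallin, Lippi and Reichlin (2000), each series loads on the shocks through its own filters, and the common component is identified as the panel grows (Forni and Lippi, 2001). Applications usually ask for more: which shock moved which series, and with what lags. Second moments do not normally answer this question, because the loadings $B(z)$ and $B(z)Q(z)$ produce the same spectral density whenever $Q$ is unitary on the unit circle.

The literature offers two main remedies. The first assumes that the shocks are fundamental, which makes $Q$ constant, and then imposes economic restrictions (Blanchard and Quah, 1989; Forni, Giannone, Lippi and Reichlin, 2009). Forni, Hallin, Lippi and Zaffaroni (2017) follow this route for infinite-dimensional factor spaces with short memory. Without fundamentalness, Blaschke factors restore the ambiguity (Lippi and Reichlin, 1994). The second remedy uses non-Gaussianity (Gouriéroux, Monfort and Renne, 2020; Velasco, 2023).

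Differences in persistence have also been used to separate components. Chen and Hurvich (2006), Abry, Didier and Li (2019), Hartl and Jucknewitz (2023), and Ammon, Hartl and Tschernig (2026) study fractional components mixed by a constant matrix. Tschernig, Weber and Weigand (2013) impose long-run restrictions in a fractionally integrated VAR, whose shocks are fundamental. In signal processing, distinct source spectra identify constant mixtures (Belouchrani et al., 1997) and irreducible finite filters (Hua and Tugnait, 2000).

Wen and Hurvich (2026) introduced a GDFM in which each loading is a fractional filter times a possibly two-sided short-memory filter, and the memory parameter may depend on both the series and the shock. They estimate the sum of the shock contributions, and heterogeneous memory slows their rates. We show that the same heterogeneity identifies the individual terms of the sum. There are three contributions.

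1. **Identification** (Propositions 1 and 2). If the short-memory filters decay geometrically, one series with $q$ distinct memory parameters identifies the contribution of each shock throughout the panel. For one-sided filters with a bounded degree of non-invertibility, finitely many derivatives suffice.

2. **One-sided filters** (Proposition 3). Under Assumptions 1 and 2 below, the impulse responses at all horizons are estimable at the parametric rate, up to logarithms, in average mean square. The memory parameters may vary entry by entry, and the shocks may be Gaussian and non-fundamental. When memory is factor-specific, the shocks themselves are recovered at the same rate. No relation between $n$ and $T$ is imposed.

3. **Two-sided filters** (Proposition 4). For geometrically decaying filters and distinct factor-specific memory parameters, we find the minimax rate for the contribution of a shock, up to logarithms. It is polynomial, but can be extremely slow.

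To our knowledge, these are the first results in which long memory identifies shocks that pass through unknown, infinite-order and non-invertible filters.

The mechanism is that $(1-z)^{-d}$ has a branch point at $z=1$. Continuing the spectral density analytically around this point multiplies terms with different memory by different constants. The main obstacle is that analytic continuation is unstable. For one-sided filters we avoid it by showing that $Q$ is nearly rational of bounded degree, so that finitely many Taylor coefficients control it. For two-sided filters the instability is real. We measure it by a maximum principle, and show by duality that the resulting bound is attained.

Section 2 gives the model and assumptions, Section 3 the estimator, and Section 4 the results. Section 5 concludes. The proofs are in Appendices A–D.

## 2 The Model

We observe $X_1,\dots,X_T\in\mathbb R^n$, where

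$$X_t=\chi_t+\xi_t,\qquad \chi_t=B(L)u_t=\sum_{l=1}^q\chi_t^{(l)},\qquad \chi_t^{(l)}=b_l(L)u_{lt}. \tag{1}$$

Here $u_t$ is orthonormal white noise and $b_l$ is the $l$th column of $B$. As in Wen and Hurvich (2026),

$$b_{il}(z)=(1-z)^{-d_{il}}g_{il}(z),\qquad 0\le d_{il}<1/2. \tag{2}$$

All filters in the model have real coefficients. The matrix $G=[g_{il}]$ has columns $g_l$. We call $\chi^{(l)}$ the *contribution* of shock $l$. Series $i$ is *separating* if $d_{i1},\dots,d_{iq}$ are distinct and no $g_{il}$ vanishes identically.

On the unit circle we write $z=e^{-\iota\theta}$, and we normalize spectral densities so that $\chi_t$ has density $BB^*$. The function $F^\sharp(z)=F(1/z)'$ equals $F^*$ on the circle when $F$ has real coefficients. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L^2$ and $L^\infty$ on the circle, and $\mathcal H^2$ is the Hardy space.

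### 2.1 Fundamental vs. Non-Fundamental

The shocks are fundamental if $u_t$ can be recovered from the present and past of $\chi_t$. Consider

$$B(z)=\begin{pmatrix}1&1\\1&2z\end{pmatrix}\begin{pmatrix}(1-z)^{-d_1}&0\\0&(1-z)^{-d_2}\end{pmatrix},$$

or a panel that repeats these two rows. The determinant vanishes at $z=1/2$, so the shocks are not fundamental. If $d_1=d_2$, every rotation of $B$ has the form (2), as does the representation with the root moved to $z=2$. If $d_1\ne d_2$, Proposition 1 shows that $B$ is the only one-sided representation of this kind, apart from signs, order and scalar all-pass factors on its columns. The Wold representation still exists, but it mixes the two memory orders and so is not of the form (2) with geometrically decaying filters.

### 2.2 Assumptions

The following assumptions are used for the rates. Fix $q\ge2$, $r\in(0,1)$, $\bar d\in(0,1/2)$, $0<c_0<1<C_0$ and an integer $\nu\geq0$. The noise level $\Lambda\in[0,C_0]$ may depend on $n$ and $T$, and $n\ge q$ is arbitrary.

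**Assumption 1.** We have $\xi_t=B_\xi(L)\epsilon_t$ with $\|B_\xi\|_\infty^2\le\Lambda$. The sequences $u_t\in\mathbb R^q$ and $\epsilon_t\in\mathbb R^n$ are independent of each other. Each is i.i.d. with mean zero, identity covariance, and a fourth cumulant tensor of multilinear operator norm at most $C_0$.

**Assumption 2** (one-sided class $\mathcal C$).

(i) $d_{il}\le\bar d$, and each $g_{il}$ is analytic and bounded by $C_0$ on $|z|<1/r$.

(ii) $d_{1l}-d_{1,l+1}\ge c_0$ for $l<q$, and $|g_{1l}(1)|\ge c_0$ for all $l$.

(iii) $\|g_l(z)\|^2\ge c_0n$ for all $l$ and $|z|\le1$.

(iv) There are a polynomial $p$ of degree at most $\nu$ and a $q\times n$ matrix $H$ analytic on $|z|<1$, both with real coefficients, such that $HB=pI_q$, $\|H\|\le C_0n^{-1/2}$, and $c_0\le|p|\le C_0$ on the circle.

**Assumption 3** (two-sided class $\mathcal F$). We have $d_{il}=d_l\le\bar d$, with $d_l-d_{l+1}\ge c_0$. Each $g_{il}$ is analytic and bounded by $C_0$ on $r<|z|<1/r$, and $G^*G\succeq c_0nI_q$ on the circle.

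Analyticity amounts to geometric decay of the coefficients. It holds for stable ARMA filters, and is stronger than the two derivatives that Wen and Hurvich assume. Assumption 2(ii) concerns one series only. Assumption 2(iii) prevents all responses to a shock from sharing a non-invertible root; a common delay, for instance, could never be detected. Assumption 2(iv) says that the moving average $p(L)u_t$ is recoverable from the past. The case $p=1$ is fundamentalness, but (iv) is much weaker.

**Lemma 2.1.** *Suppose that Assumption 2(i) holds. Suppose that the rows in some set $I$ satisfy $d_{il}=a_i+d_l$, and that $G_I^*G_I\succeq c_0nI_q$ on the circle. Then Assumption 2(iv) holds, with a degree and constants that depend only on $q,r,c_0,C_0$.*

Thus, for one-sided analytic filters, (iv) follows from pervasiveness in both of the cases $d_{il}=d_l$ and $d_{il}=d_i$ studied by Wen and Hurvich. The memory parameters of rows outside $I$ are unrestricted.

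From now on, $c$ and $C$ denote positive constants that depend only on $q,r,\bar d,c_0,C_0,\nu$, and $T$ exceeds such a constant. We write $a\lesssim b$ for $a\le C(\log T)^Cb$.

## 3 Minimum Distance Approach

Let $Y_t=X_t-X_{t-1}$ and $\widehat\Gamma(h)=(T-1-h)^{-1}\sum_{t=2}^{T-h}Y_{t+h}Y_t'$. Let $\Gamma_B(h)$ be the lag-$h$ autocovariance of $(1-L)B(L)u_t$. For $n\times n$ matrices define

$$|A|_0=\frac{\|A\|}{n},\qquad |A|_1=\frac{\|A\|}{n}+\frac{\|e_1'A\|+\|Ae_1\|}{\sqrt n},$$

and put

$$\mathcal D_j(B)=\sum_{0\le h\le T/2}\frac{|\widehat\Gamma(h)-\Gamma_B(h)|_j}{1+h}.$$

The estimator $\widehat B$, with parameters $\hat d_{il}$ and $\widehat G$, is any element of the assumed class at which $\mathcal D_j$ is within $1/T$ of its infimum. We use $j=1$ for $\mathcal C$ and $\mathcal C\cap\mathcal F$, and $j=0$ for $\mathcal F$. Searching a countable subset whose autocovariances are dense gives a measurable choice.

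For $B\in\mathcal F$, put $G^+=(G^\sharp G)^{-1}G^\sharp$ and $\Pi_l=g_le_l'G^+$. Then

$$\chi_t^{(l)}=\Pi_l(L)\chi_t,\qquad f_t:=G^+(L)\chi_t,\qquad f_{lt}=(1-L)^{-d_l}u_{lt}.$$

By Cauchy's estimates, $\sqrt nG^+$ and $\Pi_l$ are analytic and bounded on a thinner annulus, uniformly over $\mathcal F$. Their coefficients therefore decay geometrically. With $M=\lceil\log^2T\rceil$ and $(1-z)^d=\sum_k\pi_k(d)z^k$, set

$$\widehat\chi_t^{(l)}=\sum_{|k|\le M}\widehat\Pi_{l,k}X_{t-k},\qquad \hat f_t=\sum_{|k|\le M}\widehat G^+_kX_{t-k},\qquad \hat u_{lt}=\sum_{k=0}^{t-M-1}\pi_k(\hat d_l)\hat f_{l,t-k}.$$

## 4 Identification and Estimation of the Shocks

### 4.1 Identification

The panel determines $\chi_t$, and hence $BB^*$, as $n\to\infty$ under the conditions of Forni and Lippi (2001). The next two results hold for every $n$.

**Proposition 1.** *Let $B$ and $\tilde B$ be $n\times q$ matrices of the form (2), with all $g_{il}$ and $\tilde g_{il}$ analytic near the unit circle. Suppose that $B$ has a separating series and that $BB^*=\tilde B\tilde B^*$. After a permutation of the columns of $\tilde B$, the following hold.*

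*(a) $\tilde b_l=v_lb_l$ for scalar filters with $|v_l|=1$ on the circle, and $\tilde d_{il}=d_{il}$ whenever $g_{il}\not\equiv0$. If $B$ has rank $q$ almost everywhere and $B(L)u_t=\tilde B(L)\tilde u_t$, then $\tilde\chi_t^{(l)}=\chi_t^{(l)}$ for every $l$.*

*(b) If $G$ and $\tilde G$ are one-sided and none of their columns vanishes at a point of $|z|<1$, then $v_l=\pm1$.*

*If the memory parameters of the separating series are positive, the same conclusions follow from $BB^*+\Sigma_\xi=\tilde B\tilde B^*+\tilde\Sigma_\xi$, for any $\Sigma_\xi,\tilde\Sigma_\xi$ analytic near the circle.*

The last statement identifies the model for fixed $n$, with no restriction on the cross-correlation of the short-memory noise.

**Remark.** Some difference in memory is necessary: if $d_{il}=d_{im}$ for all $i$, columns $l$ and $m$ can be rotated freely. For two-sided filters, analyticity cannot be replaced by infinite differentiability. To see this, rotate two columns by an angle that is a smooth even function of $\theta$ and vanishes near $0$. This preserves $BB^*$, the memory parameters and the smoothness of $G$. For one-sided filters, however, finite smoothness is enough.

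**Proposition 2.** *Let $B,\tilde B$ be $n\times q$ matrices with entries in $\mathcal H^2$, both satisfying Assumption 2(iv). Suppose that their first rows have the form (2), with $g_{1l},\tilde g_{1l}$ of class $C^{2\nu+1}$ near $\theta=0$. Suppose that the $d_{1l}$ are distinct and that $g_{1l}(1)\ne0$ for all $l$. If $BB^*=\tilde B\tilde B^*$, then after a permutation $\tilde b_l=v_lb_l$, with $v_l$ rational and $|v_l|=1$ on the circle.*

For $\nu=0$ this is a long-run identification argument in the spirit of Blanchard and Quah (1989). Each further degree of non-invertibility is paid for by two more derivatives.

### 4.2 Feasible Estimation with One-Sided Filters

Write $b_{il}(z)=\sum_kb_{il,k}z^k$.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\widehat B$ be computed over $\mathcal C$. There are random signs $\sigma_l$ such that*

$$\mathbb E\,\frac1n\sum_{i,l}\Big[\sum_{k\ge0}(\sigma_l\hat b_{il,k}-b_{il,k})^2+g_{il}(1)^2(\hat d_{il}-d_{il})^2\Big]\lesssim\frac1T+\frac{\Lambda^2}{n}.$$

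*(b) Suppose that Assumption 3 also holds, and let $\widehat B$ be computed over $\mathcal C\cap\mathcal F$. Then (a) remains true, and for $T/4\le t\le T-M$,*

$$\mathbb E|\sigma_l\hat u_{lt}-u_{lt}|\lesssim T^{-1/2}+\sqrt{\Lambda/n}.$$

Up to logarithms, this is the rate at which static principal components estimate the common component of a finite-dimensional, short-memory model (Bai, 2003). Here it applies to the individual structural shocks and responses. Taking $n=q$ and $\Lambda=0$ covers possibly non-invertible fractional VARMA systems of the form (2).

### 4.3 The Minimax Rate with Two-Sided Filters

Let $k\in(0,1)$ be the elliptic modulus with nome $r$, that is, $k=\big(\sum_{j\in\mathbb Z}r^{(j+1/2)^2}\big/\sum_{j\in\mathbb Z}r^{j^2}\big)^2$. Define

$$\gamma=\int_1^{1/k}\frac{dx}{\sqrt{x(1+x)(1-k^2x^2)}}\bigg/\int_0^{1/k}\frac{dx}{\sqrt{x(1+x)(1-k^2x^2)}}, \tag{3}$$

$$\varrho=\sqrt{\Lambda/n}+\big(T^{-1/2}+\Lambda/n\big)^{\gamma}.$$

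**Proposition 4.** *Let $M<t\le T-M$.*

*(a) Under Assumptions 1 and 3, with $\widehat B$ computed over $\mathcal F$,*

$$\max_l\mathbb E\,n^{-1/2}\|\widehat\chi_t^{(l)}-\chi_t^{(l)}\|\lesssim\varrho,\qquad \mathbb E\,n^{-1/2}\Big\|\sum_l\widehat\chi_t^{(l)}-\chi_t\Big\|\lesssim T^{-1/2}+\sqrt{\Lambda/n}.$$

*(b) Suppose that $(q-1)c_0\le\bar d$ and $C_0>\sqrt{2q}$. Every estimator $\check\chi$ based on $X_1,\dots,X_T$ satisfies*

$$\sup\mathbb E\,n^{-1/2}\|\check\chi-\chi_t^{(1)}\|\ge c\varrho/\log^3T,$$

*where the supremum is over Gaussian models satisfying Assumptions 1 and 3. This remains true if the memory parameters are known.*

The exponent does not depend on $q$ or on the memory parameters. It tends to $1$ as $r\to0$, and

$$\gamma\sim\frac4\pi\exp\Big(-\frac{\pi^2}{2\log(1/r)}\Big)\qquad(r\to1).$$

At $r=1/2$ it is about $0.001$. So the common component is easy to estimate, while splitting it can be practically impossible. Comparison with Proposition 3 shows that one-sidedness is what makes the identification usable. Fundamentalness is not needed for this.

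## 5 Conclusion

With geometrically decaying short-memory filters, distinct memory orders in one series determine the contribution of each shock to a GDFM. Under the uniform conditions of Section 2.2, one-sided responses can be estimated at nearly the parametric rate. For two-sided filters with factor-specific memory, we have determined the minimax rate up to logarithms.

The results have limits. They require the exact form (2), at least in the separating series. The estimator takes $q$ and the constants of the class as given, and we provide no efficient algorithm for its non-convex criterion. Rates for the shock paths are proved only under factor-specific memory. Efficient computation and a distribution theory remain open.

---

Propositions 1 and 2 have short direct proofs. Proposition 3 rests on Lemmas C.2 and C.3, and Proposition 4 on Lemmas C.2, C.4 and C.5. Appendix D supplies the analytic estimates. Throughout,

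$$s=s(\theta)=2\sin(\theta/2),\qquad \rho=\log(1/r),\qquad S=\{|\operatorname{Im}\theta|<\rho\}.$$

Thus $|s|=|1-z|$ on the circle, and the annulus $r<|z|<1/r$ corresponds to the strip $S$. For $B\in\mathcal F$ we have $BB^*=GWG^*$, where $W=\operatorname{diag}(w_l)$ and $w_l=|s|^{-2d_l}\ge1/2$.

## A Proof of Lemma 2.1

Normalize $\min_ld_l=0$, so that $a_i,d_l\in[0,\bar d]$, and put $G_0=G_I/\sqrt n$. The coefficients of $G_0^+$ decay geometrically. Hence, for a constant $J$, its truncation $K_0$ to lags $|k|\le J$ satisfies $\|K_0G_0-I\|_\infty\le1/2$.

Put $K=z^JK_0$, a matrix polynomial, and $\Delta=\det(KG_0)$. Then $\Delta$ is analytic and bounded on $|z|<1/r$. On the circle it satisfies $|\Delta|\ge2^{-q}$ and has winding number $qJ$. So it has $qJ$ zeros in the unit disc, and Cauchy's estimates keep them at distance at least $c$ from the circle.

Let $p$ be the monic polynomial with these zeros. It has real coefficients and satisfies $c\le|p|\le C$ on the circle. By the maximum principle, $|p/\Delta|\le C$ in the disc. The matrix

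$$H=n^{-1/2}\operatorname{diag}\big((1-z)^{d_l}\big)\,\frac p\Delta\operatorname{adj}(KG_0)K\,\operatorname{diag}\big((1-z)^{a_i}\big),$$

padded with zero columns outside $I$, satisfies $HB=pI_q$ and $\|H\|\le Cn^{-1/2}$. ∎

## B Proofs of Propositions 1–4

### B.1 Proof of Proposition 1

Let series 1 be separating. The $(i,1)$ entry of $BB^*$ is

$$\sum_l(1-z)^{-d_{il}}(1-1/z)^{-d_{1l}}g_{il}g_{1l}^\sharp .$$

By Lemma C.1, terms with the same pair of exponents can be equated in the two representations.

For $i=1$, all $q$ distinct values $d_{1l}$ must occur among the $\tilde d_{1m}$. After a permutation, $\tilde d_{1l}=d_{1l}$ and $|\tilde g_{1l}|=|g_{1l}|$ on the circle. For general $i$, exactly one term on each side has second exponent $d_{1l}$. Hence $\tilde g_{il}\tilde g_{1l}^\sharp=g_{il}g_{1l}^\sharp$, and $\tilde d_{il}=d_{il}$ unless this product is zero. Thus $\tilde g_l=v_lg_l$ and $\tilde b_l=v_lb_l$, where $v_l=\tilde g_{1l}/g_{1l}$ has modulus one.

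If $B$ has full rank and $B(L)u_t=\tilde B(L)\tilde u_t$, it follows that $u_{lt}=v_l(L)\tilde u_{lt}$. This completes (a).

In (b), $v_l$ is meromorphic in the disc. A pole would force $g_l$ to vanish, and a zero would force $\tilde g_l$ to vanish. The maximum principle, applied to $v_l$ and $1/v_l$, makes $v_l$ constant. It is real, so it equals $\pm1$.

Analytic noise adds only terms with exponents $(0,0)$. These play no role in the argument when every $d_{1l}>0$. ∎

### B.2 Proof of Proposition 2

Put $E=\tilde B\tilde B^*-BB^*$, $U=H\tilde B$ and $V=\tilde HB$. Both $U$ and $V$ lie in $\mathcal H^2$. Whether or not $E=0$,

$$HE\tilde H^*=\tilde p^*U-pV^*,\qquad E\tilde H^*=\tilde p^*\tilde B-BV^*,\qquad HEH^*=UU^*-|p|^2I. \tag{4}$$

Now let $E=0$. The function $\tilde p^*U$ has no powers of $z$ below $-\nu$, and $pV^*$ has none above $\nu$. Both therefore equal a Laurent polynomial $P$ with powers in $[-\nu,\nu]$. By (4), $\tilde B=BQ$, where $Q=P/(p\tilde p^*)$ is unitary. In the first row,

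$$(1-z)^{-\tilde d_{1m}}\tilde g_{1m}=\sum_l(1-z)^{-d_{1l}}g_{1l}Q_{lm}.$$

As $\theta\downarrow0$, a term with memory $d$ is a combination of $\theta^{j-d}$, $0\le j\le2\nu$, plus $o(\theta^{2\nu})$. Different values of $d$ give different powers. So if $d_{1l}\ne\tilde d_{1m}$, the polynomial $z^\nu P_{lm}$, of degree at most $2\nu$, has a zero of order $2\nu+1$ at $z=1$. It therefore vanishes.

Each column of the unitary matrix $Q$ thus has exactly one nonzero entry, which proves the claim. ∎

### B.3 Proof of Proposition 3

Part (a) follows from Lemmas C.2 and C.3 and Parseval's identity.

For (b) we first record a plug-in bound. Let $\Phi$ be a deterministic filter of rank at most $q$ with $\|\Phi_k\|\le Ce^{-c|k|}$, and let $\widehat\Phi$ be a random filter. For $M<t\le T-M$,

$$\mathbb E\,n^{-1/2}\Big\|\sum_{|k|\le M}\widehat\Phi_kX_{t-k}-\Phi(L)\chi_t\Big\|\lesssim\big(\mathbb E\|\widehat\Phi-\Phi\|_\infty^2\big)^{1/2}+\sqrt{\Lambda/n}+\frac1T. \tag{5}$$

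Indeed, the difference equals

$$\sum_{|k|\le M}(\widehat\Phi_k-\Phi_k)X_{t-k}+\Phi(L)\xi_t-\sum_{|k|>M}\Phi_kX_{t-k}.$$

Now use Cauchy–Schwarz, together with $\mathbb E\|X_t\|^2\le Cn$ and $\mathbb E\|\Phi(L)\xi_t\|^2\le C\Lambda$.

Let $\delta$ be as in Lemma C.2. Lemma C.3 and Assumption 2(iii) give $|\hat d_l-d_l|\lesssim\delta$. Moreover,

$$\sigma_l\hat g_l-g_l=(1-z)^{\hat d_l}(\sigma_l\hat b_l-b_l)+\{(1-z)^{\hat d_l}-(1-z)^{d_l}\}b_l .$$

The expression in braces is at most $C|\hat d_l-d_l|(1+|\log|s||)$ in modulus. Hence $\|\sigma_l\hat g_l-g_l\|_2\lesssim\delta\sqrt n$, and Lemma D.2 gives the same bound in supremum norm. Applying (5) with $\Phi=\sqrt ne_l'G^+$ yields

$$\mathbb E|\sigma_l\hat f_{lt}-f_{lt}|\lesssim T^{-1/2}+\sqrt{\Lambda/n}.$$

Finally,

$$\begin{aligned}\sigma_l\hat u_{lt}-u_{lt}={}&\sum_{k<t-M}\{\pi_k(\hat d_l)-\pi_k(d_l)\}\sigma_l\hat f_{l,t-k}+\sum_{k<t-M}\pi_k(d_l)(\sigma_l\hat f_{l,t-k}-f_{l,t-k})\\&-\sum_{k\ge t-M}\pi_k(d_l)f_{l,t-k}.\end{aligned}$$

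The first sum is controlled by $|\partial_d\pi_k(d)|\le C/(1+k)$, $\mathbb E\hat f_{lt}^2\le C$ and Cauchy–Schwarz. The second is controlled by $\sum_k|\pi_k(d)|\le2$. The third has variance at most

$$C\sum_{k,k'\ge t-M}(kk')^{-1-d_l}(1+|k-k'|)^{2d_l-1}\le C\,\frac{\log T}{T}.\qquad∎$$

### B.4 Proof of Proposition 4

Part (a) follows from Lemmas C.2 and C.4, the bound (5), and $\mathbb E\delta^{2\gamma}\le(\mathbb E\delta^2)^\gamma$.

For (b), fix admissible memory parameters. Let $O$ be an $n\times q$ matrix whose orthonormal columns are constant on disjoint blocks of $\lfloor n/q\rfloor$ rows and zero elsewhere. Take $\delta=c_1\max(T^{-1/2},\Lambda/n)$, with $c_1$ a small constant, and let $R,\psi$ be given by Lemma C.5.

Model 0 has $G=\sqrt nO$ and Gaussian white noise with covariance $(\Lambda/2)I$. Model 1 has $\tilde G=\sqrt nOR$. The entries of $G$ are at most $\sqrt{2q}$, and $R$ is uniformly close to $I$. Hence both loadings lie in $\mathcal F$ when $c_1$ is small. The noise of model 1 is Gaussian and is chosen as follows.

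*Case $\Lambda/n>T^{-1/2}$.* Give it the spectral density $(\Lambda/2)I+nO(W-RWR^*)O'$, which lies between $0$ and $\Lambda I$. The laws $\mathbb P_0,\mathbb P_1$ of the data then coincide.

*Case $\Lambda/n\le T^{-1/2}$.* Use the noise of model 0. Only the $q$-dimensional process $O'X_t$ distinguishes the two models. Since $W\succeq I/2$, its two spectral densities are within a factor $1\pm C\delta$ of each other in the semidefinite order. The same is then true of its $qT\times qT$ covariance matrices. The Kullback–Leibler divergence is therefore at most $CT\delta^2$.

In both cases the total variation distance is at most $1/4$.

Let $Z_j$ be the filter $\Pi_1$ of model $j$, truncated at $M$ and applied to the data at time $t$. By the proof of (5),

$$\mathbb E_jn^{-1/2}\|Z_j-\chi_t^{(1)}\|\le C(\sqrt{\Lambda/n}+1/T).$$

The difference of the two untruncated filters is $O(Re_1e_1'R^{-1}-e_1e_1')O'$. The $(2,1)$ entry of the middle factor is $R_{21}(R^{-1})_{11}$, whose modulus is at least $c|\psi|$. Hence, under $\mathbb P_0$, the Gaussian variable $n^{-1/2}e_2'O'(Z_1-Z_0)$ has standard deviation at least $c\|\psi\|_2-C/T\ge c\|\psi\|_2/2$.

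It follows that $n^{-1/2}\|Z_1-Z_0\|\ge c\|\psi\|_2$ on an event of $\mathbb P_0$-probability at least $3/4$. Therefore

$$\sum_j\mathbb E_j\|\check\chi-Z_j\|\ge\int\|Z_1-Z_0\|\,d(\mathbb P_0\wedge\mathbb P_1)\ge c\sqrt n\|\psi\|_2 .$$

The maximal risk is thus at least $c\|\psi\|_2-C\sqrt{\Lambda/n}-C/T$.

In model 0, the process $f_{1t}$ is observed in white noise of variance $\sigma^2=\Lambda/(2n)$. Its conditional variance given the whole path is $(2\pi)^{-1}\int w_1\sigma^2/(w_1+\sigma^2)\,d\theta\ge c\sigma^2$. So the risk is also at least $c\sqrt{\Lambda/n}$. A convex combination of the two bounds, with $\|\psi\|_2\ge c\delta^\gamma/\log^3T$, proves (b). ∎

## C Lemmas Used in Appendix B

### C.1 Independence of fractional powers

**Lemma C.1.** *Let $(a_k,b_k)$ be finitely many distinct points of $[0,1/2)^2$, and let $f_k$ be analytic near the circle. If $\sum_k(1-z)^{-a_k}(1-1/z)^{-b_k}f_k(z)=0$ almost everywhere on the circle, then every $f_k=0$.*

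*Proof.* Call the terms $\varphi_k$. The identity extends to an annulus slit along the positive real axis. Continuation once around the origin in $|z|>1$ multiplies $\varphi_k$ by $e^{-2\pi\iota a_k}$. Continuation in $|z|<1$ multiplies it by $e^{2\pi\iota b_k}$. Thus, near $z=-1$,

$$\sum_ke^{2\pi\iota(j'b_k-ja_k)}\varphi_k=0\qquad\text{for all }(j,j')\in\mathbb Z^2.$$

Distinct characters of $\mathbb Z^2$ are linearly independent, so every $\varphi_k=0$. ∎

### C.2 Accuracy of the fitted spectral density

**Lemma C.2.** *Suppose that Assumption 1 holds and that $B$ lies in the class over which $\mathcal D_j$ is minimized. There is a random $\delta\ge1/T$ such that $|s|^3\,|\widehat B\widehat B^*-BB^*|_j\le\delta$ on the circle, and*

$$\mathbb E\delta^2\lesssim\frac1T+\frac{\Lambda^2}{n^{2-j}}.$$

*Proof.* Each $Y_{it}$ is a linear process in $(u_t',\epsilon_t')'$. Its transfer function is uniformly bounded, and its row coefficients $y_{i,m}$ satisfy $\sum_m\|y_{i,m}\|^2\le C$.

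Consider the variance of the $(i,i')$ entry of $\widehat\Gamma(h)$. By Parseval's identity, the second-order terms contribute at most $C/T$. The fourth cumulant contributes at most

$$CT^{-2}\sum_m\Big(\sum_{t\le T}\|y_{i,t+h-m}\|\,\|y_{i',t-m}\|\Big)^2\le C/T,$$

because each inner sum is at most $C$ and their total over $m$ is at most $CT$. Bounding operator norms by Frobenius norms gives $\mathbb E|\widehat\Gamma(h)-\mathbb E\widehat\Gamma(h)|_j^2\le C/T$.

Also $\|\mathbb E\widehat\Gamma(h)-\Gamma_B(h)\|\le4\Lambda$. Hence $\mathbb E\mathcal D_j(B)^2\lesssim1/T+\Lambda^2/n^{2-j}$.

The function $F=s^2(\widehat B\widehat B^*-BB^*)$ has Fourier coefficients $F_h=\Gamma_{\widehat B}(h)-\Gamma_B(h)$. By the definition of $\widehat B$,

$$\sum_{|h|\le T/2}\frac{|F_h|_j}{1+|h|}\le4\mathcal D_j(B)+\frac2T.$$

The entries of $F$ extend to bounded analytic functions on $S\cap\{0<\operatorname{Re}\theta<2\pi\}$. Lemma D.1 completes the proof. ∎

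### C.3 Stability for one-sided filters

**Lemma C.3.** *Let $B,\tilde B\in\mathcal C$ and $\delta\ge1/T$. Suppose that $E=\tilde B\tilde B^*-BB^*$ satisfies $|s|^3|E|_1\le\delta$ on the circle. Then there are signs $\sigma_l$ such that*

$$\|\sigma_l\tilde b_l-b_l\|_2\lesssim\delta\sqrt n,\qquad \sum_ig_{il}(1)^2(\tilde d_{il}-d_{il})^2\lesssim\delta^2n .$$

*Proof.* The claim is trivial when $1\lesssim\delta$. We repeatedly use that all norms on Laurent polynomials of bounded degree are equivalent.

*Step 1: the rotation is nearly rational.* With $U,V$ as in (4), put

$$F_1=s^4\tilde p^*U,\qquad F_2=s^4pV^*,\qquad \tau=s^4p\tilde p^*.$$

These functions are bounded, and $\|F_1-F_2\|_\infty\le C\delta$ by (4). The function $F_1$ has no powers below $-\nu-2$, and $F_2$ has none above $\nu+2$.

Let $P$ be the part of $F_1$ with powers at most $\nu+2$. Then $F_1-P$ is an orthogonal projection of $F_1-F_2$, so $\|F_j-P\|_2\le C\delta$ for $j=1,2$. By (4),

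$$\tau\tilde B-BP=B(F_2-P)+s^4pE\tilde H^*,\qquad F_1F_1^*-|\tau|^2I=s^8|\tilde p|^2HEH^*.$$

Consequently,

$$\|s(\tau\tilde B-BP)\|_2\le C\delta\sqrt n,\qquad \|s\,e_1'(\tau\tilde B-BP)\|_2\le C\delta,\qquad \|PP^*-|\tau|^2I\|_\infty\le C\delta. \tag{6}$$

*Step 2: it is nearly diagonal.* For small $\theta>0$, the function $(1-z)^{-d}$ is $\theta^{-d}$ times a nonvanishing analytic function. Apply Lemma D.3 to $\tau\tilde b_{1m}-\sum_lb_{1l}P_{lm}$, whose exponents are $4-\tilde d_{1m}$ and $-d_{11},\dots,-d_{1q}$. Since $|g_{1l}(1)|\ge c_0$, the derivatives of $P_{lm}$ at $\theta=0$ are $\lesssim\delta$ in two cases:

- for orders at most $3$, always;
- for orders at most $2\nu+4$, if $|d_{1l}-\tilde d_{1m}|\ge c_0/2$.

In the second case these derivatives determine $P_{lm}$, so $\|P_{lm}\|_\infty\lesssim\delta$.

By the gaps in Assumption 2(ii), each row and each column of $P$ contains at most one entry with $|d_{1l}-\tilde d_{1m}|<c_0/2$. If some row contained none, the last bound in (6) at $z=-1$ would give $1\lesssim\delta$. We may therefore assume that these entries define a permutation. Both sequences of memory parameters decrease with gaps of at least $c_0$, so the permutation is the identity.

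*Step 3: removing the weight.* Fix $l$. Subtract from $P_{ll}$ its cubic Taylor polynomial in $1-z$, which is $\lesssim\delta$, and write the remainder as $(1-z)^4P_0$. Write also $\tau=(1-z)^4\tau_0$. Then $P_0$ and $\tau_0$ are bounded Laurent polynomials of bounded degree, and $|\tau_0|\ge c$ on the circle. From (6) and Step 2,

$$\|s^5(\tau_0\tilde b_l-P_0b_l)\|_2\lesssim\delta\sqrt n,\qquad \big\|s^8(|P_0|^2-|\tau_0|^2)\big\|_\infty\lesssim\delta .$$

To remove the first weight, apply Lemma D.3 to each row, on each side of $\theta=0$, and sum the squares. The second weight is removed by equivalence of norms. Hence $v=P_0/\tau_0$ satisfies

$$\|\tilde b_l-vb_l\|_2\lesssim\delta\sqrt n,\qquad \big\||v|^2-1\big\|_\infty\lesssim\delta,\qquad \|\bar v\tilde b_l-b_l\|_2\lesssim\delta\sqrt n. \tag{7}$$

*Step 4: the phase is constant.* We use the corona theorem of Rosenblum (1980). It states that if an analytic vector $g$ satisfies $\eta\le\|g(z)\|\le1$ on the disc, there is an analytic row $h$ with $hg=1$ and $\|h(z)\|\le C(\eta)$, whatever the dimension.

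Apply it to $g_l/(C_0\sqrt n)$, and multiply the $i$th entry of $h$ by $(1-z)^{d_{il}}$. After rescaling, this gives an analytic row $h_l$ with $h_lb_l=1$ and $\|h_l\|\le Cn^{-1/2}$. Define $\tilde h_l$ in the same way. By (7),

$$\|v-h_l\tilde b_l\|_2+\|\bar v-\tilde h_lb_l\|_2\lesssim\delta .$$

Both $h_l\tilde b_l$ and $\tilde h_lb_l$ lie in $\mathcal H^2$. So $v$ is within $\lesssim\delta$ of its mean in $L^2$. The mean is real, and by (7) it is within $\lesssim\delta$ of a sign $\sigma_l$. Equivalence of norms gives $\|P_0-\sigma_l\tau_0\|_\infty\lesssim\delta$, and (7) yields the first claim.

For the second claim, apply Lemma D.3 with $j=0$ to each $\sigma_l\tilde b_{il}-b_{il}$, and sum the squares. ∎

### C.4 Stability for two-sided filters

**Lemma C.4.** *Let $B,\tilde B\in\mathcal F$ and $\delta\ge1/T$. If $|s|^3|\tilde B\tilde B^*-BB^*|_0\le\delta$ on the circle, then $\|\tilde\Pi_l-\Pi_l\|_\infty\lesssim\delta^\gamma$ and $\|\tilde G\tilde G^+-GG^+\|_\infty\lesssim\delta$.*

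*Proof.* Divide $G$ and $\tilde G$ by $\sqrt n$, and put $E=\tilde G\tilde W\tilde G^*-GWG^*$. We may assume that $\delta$ is below a small constant.

For $|s|\le1$, the $l$th eigenvalue of $GWG^*$ lies between $cw_l$ and $Cw_l$. Weyl's inequality at one fixed, sufficiently small frequency therefore gives $|\tilde d_l-d_l|\le c_0/2$ for all $l$.

Put $R=G^+\tilde G$. Since $(I-GG^+)E(\tilde G^+)^*=(\tilde G-GR)\tilde W$, Lemma D.2 gives $\|\tilde G-GR\|_\infty\lesssim\delta$. The orthogonal projections $GG^+$ and $\tilde G\tilde G^+$ have the same rank, so the second claim follows.

Let $\Delta=\det(G^\sharp G)$ and $J=\operatorname{adj}(G^\sharp G)G^\sharp$, and define $\tilde\Delta,\tilde J$ likewise. These functions are analytic and bounded on the full annulus. We have

$$(JE\tilde J^*)_{lm}=\tilde w_ma_1-w_la_2,\qquad a_1=\tilde\Delta(J\tilde G)_{lm}=\tilde\Delta\Delta R_{lm},\qquad a_2=\Delta\big((\tilde JG)_{ml}\big)^\sharp .$$

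For $l\ne m$, the number $\alpha=2|d_l-\tilde d_m|$ lies in $[c_0,1]$. Multiply the identity by $|s|^{4+2\max(d_l,\tilde d_m)}$, and apply Lemma D.4 to $s^4a_1$ and $s^4a_2$ in the appropriate order. This gives $|s|^5|a_1|\le C\delta^\gamma$. By Lemma D.2, $\|R_{lm}\|_\infty\lesssim\delta^\gamma$.

Thus $\|\tilde G-GR_0\|_\infty\lesssim\delta^\gamma$, where $R_0$ is the diagonal part of $R$. The map $G\mapsto Ge_le_l'G^+$ is unchanged by invertible diagonal right factors. It is also Lipschitz on bounded matrices whose smallest singular value is bounded below. This proves the first claim. ∎

### C.5 A nearly invisible rotation

**Lemma C.5.** *Fix admissible $d_1,\dots,d_q$. Let $\delta$ be below a small constant, and put $\ell=\log(1/\delta)$. There is a $q\times q$ filter $R$ with real coefficients, analytic on $S$, such that*

$$\sup_S\|R-I\|\le C/\ell,\qquad \|RWR^*-W\|_\infty\le C\delta,\qquad R_{21}=-\psi^\sharp\ \text{ with }\ \|\psi\|_2\ge c\delta^\gamma\ell^{-3}.$$

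*Proof.* Take $a,b$ from Lemma D.5 with $\alpha=2(d_1-d_2)$. Delete their coefficients with $|k|>\ell/\rho$. This changes them by $O(\delta)$ on the real line. So we still have $a(\pi)\ge c\delta^\gamma$, and $F=a-|s|^\alpha b$ still has Fourier coefficients of size $O(\delta)$.

Now $|a|,|b|\le C\ell$ on $S$. Lemma D.1, applied to $F/\ell$ with $T=\lceil1/\delta\rceil$, gives $|sF|\le C\delta\ell^2$.

Put $\psi=s^2a/\ell^2$ and $\phi=s^2b/\ell^2$. Both are $O(1/\ell)$ on $S$, and $e=\phi w_2-\psi w_1$ satisfies $|e|\le C\delta$ on the circle. Since $\psi$ has $O(\ell)$ coefficients, $\|\psi\|_2\ge c\,|\psi(\pi)|\,\ell^{-1/2}\ge c\delta^\gamma\ell^{-3}$. Define

$$\kappa=\Big(1-\tfrac12(\phi\psi^\sharp+\phi^\sharp\psi)\Big)^{1/2},\qquad R=\begin{pmatrix}\kappa&\phi\\-\psi^\sharp&\kappa\end{pmatrix}\oplus I_{q-2}.$$

On the circle $\kappa$ is real, and direct multiplication gives

$$RWR^*-W=\begin{pmatrix}\operatorname{Re}(\bar\phi e)&\kappa e\\\kappa\bar e&-\operatorname{Re}(\bar\psi e)\end{pmatrix}\oplus0.\qquad∎$$

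## D Lemmas Used in Appendix C

### D.1 Fourier coefficients and weights

In the next two lemmas, functions take values in a finite-dimensional normed space. The constants do not depend on that space.

**Lemma D.1.** *Let $F$ be $2\pi$-periodic on $\mathbb R$. Suppose that it extends analytically from $(0,2\pi)$ to $S\cap\{0<\operatorname{Re}\theta<2\pi\}$, with $\|F\|\le1$. Put $\eta=\sum_{|h|\le T/2}\|F_h\|/(1+|h|)$. Then $|s|\,\|F\|\le C(\eta+1/T)\log T$ on the real line.*

*Proof.* By reflection, assume $0<\theta\le\pi$. Choose $\beta=c\theta$ so that the closed disc of radius $\beta$ about $\theta$ lies in the domain. Put $N=\log T$ and $A=2N/\beta$. If $2A>T/2$, then $\theta\le CN/T$ and the claim is trivial. Otherwise consider

$$I=\int_{\mathbb R}\frac{\sin Ax}{\pi x}e^{-Nx^2/\beta^2}F(\theta+x)\,dx .$$

The range $|x|>\beta$ contributes $O(e^{-N})$. On $[-\beta,\beta]$, split the sine into exponentials, and move the two contours to the upper and lower semicircles. On these semicircles $|e^{\pm\iota Ax-Nx^2/\beta^2}|\le e^{-N}$. The residue at $0$ gives $I=F(\theta)+O(1/T)$.

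On the other hand, $I=\sum_hm(h)F_he^{-\iota h\theta}$, where $m(h)=\mathbb P(|h+Z|\le A)$ and $Z$ is centered normal with variance $2N/\beta^2$. For $|h|>2A$ we have $m(h)\le e^{-\beta|h|/4}$. Hence $\|I\|\le(1+2A)\eta+C/(T\beta)$. Multiplying by $\theta$ finishes the proof. ∎

**Lemma D.2.** *If $f$ is analytic and bounded by $C$ on a fixed annulus about the circle, then $\|f\|_\infty\lesssim\|s^Kf\|_2+1/T$ for each fixed $K$.*

*Proof.* Approximate $f$ within $1/T$ by a trigonometric polynomial $P$ of degree $N=O(\log T)$. By Bernstein's inequality, $\|P\|\ge\|P\|_\infty/2$ on an arc of length $1/N$. On half of that arc, $|s|\ge c/N$. ∎

The next lemma is a Müntz-type inequality. See Borwein and Erdélyi (1995) for the classical theory.

**Lemma D.3.** *Fix $m,J,K\geq 0$ and $\theta_0>0$. Let $f(\theta)=\sum_{k=1}^m\theta^{\lambda_k}A_k(\theta)$, where $\lambda_k\in[-\bar d,J]$ and the $A_k$ are analytic and bounded by $C$ on $|\theta|<2\theta_0$. Put $\eta=\|\theta^Kf\|_{L^2(0,\theta_0)}+1/T$. Then $\|f\|_{L^2(0,\theta_0)}\lesssim\eta$, and for $0\le j\le J$,*

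$$|A_k^{(j)}(0)|\prod_{k'\ne k}\min\{1,\operatorname{dist}(\lambda_k+j,\lambda_{k'}+\mathbb N_0)\}\lesssim\eta .$$

*Proof.* Rescale so that $\theta_0=1$. Truncate each $A_k$ at degree $N=J+\lceil\log_2T\rceil$, which costs $O(1/T)$ in $L^2$. We are left with $P(x)=\sum_ic_ix^{\mu_i}$. Its exponents are distinct and lie in $[-\bar d,N+J]$, with at most $m$ in any half-open unit interval.

Its Mellin transform on $(0,1)$ is $\widehat P(\zeta)=\sum_ic_i/(\zeta+\mu_i)$. Put

$$\Phi(\zeta)=\prod_i\frac{\zeta+\mu_i}{2K+1+\mu_i-\zeta}.$$

Then $|\Phi|=1$ on the line $\operatorname{Re}\zeta=K+1/2$. The rational function $\widehat P\Phi$ vanishes at infinity and has no poles on or to the left of this line. By Plancherel's theorem, its Hardy norm in that half-plane is $\sqrt{2\pi}\|x^KP\|_{L^2(0,1)}\le C\eta$.

On $\operatorname{Re}\zeta=1/2$,

$$|\Phi|\ge\prod_i\frac{\mu_i+1/2}{\mu_i+2K+1/2}\ge cN^{-C}.$$

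A second use of Plancherel's theorem proves the first claim.

Evaluating $\widehat P\Phi$ at $\zeta=-\mu_i$ gives

$$\frac{|c_i|}{2K+1+2\mu_i}\prod_{i'\ne i}\frac{|\mu_{i'}-\mu_i|}{2K+1+\mu_i+\mu_{i'}}\le C\eta .$$

Take $\mu_i=\lambda_k+j$. We may assume that it lies in no other progression $\lambda_{k'}+\mathbb N_0$, so that $c_i=A_k^{(j)}(0)/j!$. The factors with $|\mu_{i'}-\mu_i|\ge1/2$ have product at least $cN^{-C}$. Each other progression contributes at most one further factor, which is at least a constant times the corresponding distance. This proves the second claim. ∎

### D.2 The exponent $\gamma$

Let $\mathcal E=[0,2\pi]+4\pi\mathbb Z$. Let $\omega$ be the bounded continuous function on $\bar S$ that is harmonic on $S\setminus\mathcal E$, equals $1$ on $\mathcal E$, and equals $0$ on $\partial S$. It is $4\pi$-periodic, and symmetric about the real axis and about $\operatorname{Re}\theta=\pi$. In particular, $\omega(2\pi j+\iota y)=\omega(\iota y)$ for all integers $j$. We claim that

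$$\min_{\mathbb R}\omega=\omega(3\pi)=\gamma. \tag{8}$$

Let $\mathsf K$ be the complete elliptic integral of modulus $k$. Since $k$ has nome $e^{-\rho}$, the map $x=\operatorname{sn}(\mathsf K(\theta-2\pi)/\pi,k)$ sends the rectangle $[\pi,3\pi]\times[0,\rho]$ onto the upper half-plane. It sends $\pi,2\pi,3\pi$ to $-1,0,1$.

In the variable $x$, the function $\omega$ equals $1$ on $[-1,0]$ and $0$ on the real set $|x|\ge1/k$. By symmetry, its normal derivative vanishes on the two remaining intervals. A primitive of the integrand in (3) maps the half-plane onto a rectangle whose sides correspond to these four intervals, and $\omega$ is affine on that rectangle. So $\omega$ decreases on $[2\pi,3\pi]$ to the value (3), which proves (8).

Next let $\alpha\in[c_0,1]$. On either half of $S\setminus\mathbb R$, a branch of $s^\alpha$ is multiplied by $e^{\pm\iota\pi\alpha}$ under $\theta\mapsto\theta+2\pi$. Let $a,b$ be $2\pi$-periodic and analytic there, and put

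$$F=a-s^\alpha b,\qquad \mathcal N=\max(|a|,|s|^\alpha|b|).$$

Then $\mathcal N$ is $2\pi$-periodic, $\log\mathcal N$ is subharmonic, and solving two linear equations gives

$$|F|\le2\mathcal N,\qquad \mathcal N(\theta)\le C\big(|F(\theta)|+|F(\theta+2\pi)|\big). \tag{9}$$

Below we use the maximum principle and the two-constants theorem for subharmonic functions that are bounded above (Ransford, 1995). We write $\ell=\log(1/\delta)$.

**Lemma D.4.** *Let $a,b$ be $2\pi$-periodic, analytic and bounded by $C$ on $S$. If $|a-s^\alpha b|\le C\delta$ on $(0,2\pi)$, with $\delta\le1$, then $\mathcal N\le C\delta^\gamma$ on $\mathbb R$.*

*Proof.* Let $\Omega$ be the positive part of $\sup_{|y|<\rho}[\log\mathcal N+\ell\omega](\iota y)$. It is finite.

On $S\cap\{2\pi<\operatorname{Re}\theta<4\pi\}$ the function $\omega$ is harmonic and $\log\mathcal N$ is subharmonic. The maximum principle gives

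$$\log\mathcal N+\ell\omega\le\Omega+C\qquad\text{for }2\pi\le\operatorname{Re}\theta\le4\pi. \tag{10}$$

By periodicity, the same holds for $-2\pi\le\operatorname{Re}\theta\le0$.

Now consider the subharmonic function $\log|F|+\ell\omega$ on the rectangle $(-\pi,3\pi)\times(0,\rho)$, using the branch of $s^\alpha$ that is positive on $(0,2\pi)$. It is at most $C$ on the top side and on $(0,2\pi)$. By (9) and (10), it is at most $\Omega+C$ on the rest of the boundary.

At points with $\operatorname{Re}\theta\in\{0,2\pi\}$, the top side and $(0,2\pi)$ together have harmonic measure at least $c$. Indeed, this measure is positive and continuous along each segment, with limits $1/2$ and $1$ at its ends. Hence $\log|F|+\ell\omega\le(1-c)\Omega+C$ on both segments. The lower half of $S$ is treated in the same way.

By (9), $\Omega\le(1-c)\Omega+C$, so $\Omega\le C$. Now (8), (10) and the periodicity of $\mathcal N$ finish the proof. ∎

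**Lemma D.5.** *For $0<\delta<1$ there are trigonometric polynomials $a,b$ with real coefficients such that $|a_k|,|b_k|\le e^{-\rho|k|}$, every Fourier coefficient of $a-|s|^\alpha b$ is at most $\delta$ in modulus, and $a(\pi)\ge c\delta^\gamma$.*

*Proof.* Write $a=\sum_ka_ke^{\iota k\theta}$, and similarly for $b$. On pairs of such polynomials, define the norm

$$\sup_k\max\big(e^{\rho|k|}|a_k|,\ e^{\rho|k|}|b_k|,\ |(a-|s|^\alpha b)_k|/\delta\big).$$

Let $\beta$ be the norm of the functional $(a,b)\mapsto a(\pi)$. The pair $(\delta,0)$ shows that $\beta\ge\delta$. It suffices to prove $\beta\ge c\delta^\gamma$.

The three sequences in the norm tend to zero. By the Hahn–Banach theorem there are therefore sequences $m_k,x_k,y_k$ such that

$$a(\pi)=\sum_k\big[m_k(a-|s|^\alpha b)_k+x_ka_k+y_kb_k\big],\qquad \delta\sum_k|m_k|+\sum_ke^{-\rho|k|}(|x_k|+|y_k|)\le\beta .$$

Put $m=\sum_km_ke^{\iota k\theta}$. The coefficients of $|s|^\alpha$ are even and absolutely summable. Testing the identity on monomials gives $x_k=(-1)^k-m_k$ and $y_k=(|s|^\alpha m)_k$.

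For $f$ with absolutely summable coefficients, define

$$\mathscr Cf=\sum_{k\ge0}f_ke^{\iota k\theta}\quad(\operatorname{Im}\theta>0),\qquad \mathscr Cf=-\sum_{k<0}f_ke^{\iota k\theta}\quad(\operatorname{Im}\theta<0).$$

This function is continuous up to the real axis from each side, with jump $f$. Put

$$a^\circ=\beta^{-1}(1+e^{\iota\theta})\,\mathscr C(|s|^\alpha m),\qquad b^\circ=\beta^{-1}\{(1+e^{\iota\theta})\,\mathscr Cm-1\}.$$

Both are bounded by $C/\delta$ on $S$. In each half-plane, the series defining $\mathscr C$ with coefficients $(-1)^k$ sums to $1/(1+e^{\iota\theta})$. So the bounds on $x_k$ and $y_k$ show that $a^\circ$ and $b^\circ$ are bounded by $C$ on $\partial S$.

Form $F$ and $\mathcal N$ from $a^\circ,b^\circ$, using the branches of $s^\alpha$ that equal $|s|^\alpha$ on $(2\pi,4\pi)$. The jumps cancel on that interval. Hence $F$ is analytic on

$$D=\big(S\cap\{\pi<\operatorname{Re}\theta<5\pi\}\big)\setminus\mathcal E,$$

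and $F(3\pi)=2^\alpha/\beta$.

Let $\Omega$ be the positive part of $\sup_{0<|y|<\rho}[\log\mathcal N-\ell\omega](\iota y)$, which is finite. Recall that $\omega=1$ on $[0,2\pi]$. The maximum principle on the two halves of $S\cap\{0<\operatorname{Re}\theta<2\pi\}$ gives $\log\mathcal N-\ell\omega\le\Omega+C$ there. By periodicity this also holds on $\operatorname{Re}\theta=5\pi$.

Thus $\log|F|-\ell\omega$ is subharmonic on $D$. It is at most $\Omega+C$ on the two vertical sides, and at most $C$ on the slits and on $\partial S$. At points with $2\pi\le\operatorname{Re}\theta\le4\pi$, the vertical sides have harmonic measure at most $1-c$. At those points, therefore,

$$\log|F|-\ell\omega\le(1-c)\Omega+C .$$

By (9), $\Omega\le(1-c)\Omega+C$, so $\Omega\le C$. Taking $\theta=3\pi$ and using (8) gives $2^\alpha/\beta\le C\delta^{-\gamma}$, as required. ∎

## References

Abry, P., Didier, G. and Li, H. (2019). Two-step wavelet-based estimation for mixed Gaussian fractional processes. arXiv:1607.05167.

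Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Transactions on Signal Processing* 45, 434–444.

Blanchard, O. and Quah, D. (1989). The dynamic effects of aggregate demand and supply disturbances. *American Economic Review* 79, 655–673.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Chen, W. and Hurvich, C. (2006). Semiparametric estimation of fractional cointegrating subspaces. *Annals of Statistics* 34, 2939–2979.

Forni, M., Giannone, D., Lippi, M. and Reichlin, L. (2009). Opening the black box: structural factor models with large cross sections. *Econometric Theory* 25, 1319–1347.

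Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Review of Economics and Statistics* 82, 540–554.

Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: asymptotic analysis. *Journal of Econometrics* 199, 74–92.

Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17, 1113–1141.

Gouriéroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87, 1915–1953.

Hartl, T. and Jucknewitz, R. (2023). Multivariate fractional components analysis. *Journal of Financial Econometrics* 21; arXiv:1812.09149.

Hua, Y. and Tugnait, J. (2000). Blind identifiability of FIR-MIMO systems with colored input using second order statistics. *IEEE Signal Processing Letters* 7, 348–350.

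Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics* 63, 307–325.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rosenblum, M. (1980). A corona theorem for countably many functions. *Integral Equations and Operator Theory* 3, 125–137.

Tschernig, R., Weber, E. and Weigand, R. (2013). Long-run identification in a fractionally integrated system. *Journal of Business & Economic Statistics* 31, 438–450.

Velasco, C. (2023). Identification and estimation of structural VARMA models using higher order dynamics. *Journal of Business & Economic Statistics* 41; arXiv:2009.04428.

Wen, Q. and Hurvich, C. M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.
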